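# Error Propagation in AI-Augmented Conjoint Analysis: The Exact Exponent of a Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AI-augmented estimator (AAE) of Wang, Zhang and Zhang learns human choice probabilities with the help of labels from a large language model (LLM), and then distills them into a multinomial logit (MNL) model. When part-worths are bounded, the Kullback–Leibler (KL) error of the first stage passes linearly into the second, with a constant exponential in the bound. We determine what happens without the bound. Every finite design has an explicit exponent $\alpha\in(1/2,1]$ such that a first-stage error $\varepsilon$ becomes a worst-case second-stage error of order exactly $\varepsilon^\alpha$. No other method avoids this loss. With $m$ human responses, the minimax excess risk for the best-in-class MNL model has order $m^{-\alpha}$, and the AAE attains it. We also find the exact rate as a function of the LLM's accuracy. Every exponent in $(1/2,1]$ occurs. A fully randomized design with binary attributes has $\alpha=1$ if and only if it has at most four attributes. For the attributes of the COVID-19 vaccine study on which the AAE was tested, $\alpha<0.503$.

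## 1. Introduction

LLMs answer conjoint questionnaires cheaply, but not as people do. Wang, Zhang and Zhang (2024), henceforth WZZ, correct the discrepancy in two stages. A small human sample is used to learn the distribution of the human choice given the task and the LLM's choice. An MNL model is then fitted to the corrected probabilities on a large auxiliary sample. The target is the MNL model closest to the population in KL divergence, and the population itself need not follow an MNL model.

The finite-sample theory of WZZ (their Theorem 4.6) describes the second stage as passing on the KL error of the first. It assumes that the part-worths have $\ell_1$-norm at most $R$, and its constant is exponential in $R$. In conjoint analysis one might expect this dependence to be removable, because there are only finitely many tasks. A smoothed frequency table estimates all choice probabilities with KL risk $O(1/m)$, however strong the preferences are. The MNL model has fewer parameters than the table, so it might seem easier still to learn.

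This leads to our research question: *On a given design, how much first-stage error reaches the fitted MNL model, and could a different estimator or a more accurate LLM reduce it?* We make two contributions.

*Exact rates for every design.* We define an exponent $\alpha$ from the attribute vectors alone and show that it is the sharp Hölder exponent of the second stage (Theorem 4.1). It also determines the minimax risk up to constant factors in three settings (Theorem 4.2). The rate is $m^{-\alpha}$ when human and LLM choices are independent given the task, which is the setting WZZ describe. A guarantee on the LLM's error rate improves this only if that error rate is of smaller order than $m^{1-2\alpha}$. For a population that is exactly MNL, the polynomial slowdown shrinks to one logarithm.

*Exponents of standard designs.* We locate the point at which fully randomized binary designs lose the parametric rate, and find how fast their exponent approaches $1/2$ (Theorem 5.1). We also characterize the paired-comparison graphs that keep the parametric rate (Theorem 6.1).

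Section 2 reviews the literature, and Section 3 gives the model. Section 4 states the general results, Sections 5 and 6 apply them, and Section 7 concludes. Proofs are in the appendices.

## 2. Literature

*Augmenting human data.* The AAE, prediction-powered inference (Angelopoulos et al. 2023) and generative augmented inference (Lu et al. 2026) all correct machine outputs with human labels. They are usually compared through their variance at a fixed population. We study guarantees that are uniform over populations.

*Misspecified logistic regression.* The closest earlier work is by Hazan, Koren and Levy (2014). For coefficients in a ball of radius $D$ and $m=O(e^D)$, they prove an excess-risk lower bound of order $\sqrt{D/m}$ for estimators that output a logistic model. Their three-point configuration is the prototype of the obstruction studied here. It depends on $D$, so it must change as $m$ grows, and it does not give the rate on any fixed design. Marsden, Duchi and Valiant (2021) prove related lower bounds.

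Predictors outside the model escape such bounds (Foster et al. 2018, Mourtada and Gaïffas 2022), but they do not deliver part-worths. Chardon, Lerasle and Mourtada (2024) obtain nearly sharp guarantees for maximum likelihood under margin conditions on the design. For binary designs, those conditions hold only for some coefficient directions and for limited signal strength. We give matching bounds for each finite design, over all directions and strengths. To our knowledge, fractional minimax exponents on a fixed finite design are new.

*Exponential families and paired comparisons.* The second stage is a reverse information projection (Csiszár and Matúš 2003). The role of faces and cones near the boundary of a discrete exponential family is classical (Geyer 2009). Grünwald and de Rooij (2005) show that the cost of a misspecified plug-in predictor is governed by the ratio of the true variance to the model variance. Our exponent measures how fast that ratio can diverge. Bounds for the Bradley–Terry model are usually stated through the graph Laplacian (Shah et al. 2016, Han, Luo and Xu 2026), whereas our criterion is combinatorial.

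## 3. Model and the Design Exponent

### 3.1. Setup

A *design* is a finite set $\mathcal X$ of tasks, shown with probabilities $\pi_x>0$. Task $x$ has options $j=0,\dots,k$ with features $x_j\in\mathbb R^d$. An outside option corresponds to $x_0=0$. We assume that the within-task differences $x_j-x_l$ span $\mathbb R^d$. With a single task, this framework covers every log-linear model on a finite set. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on the design.

A *choice function* $p$ assigns a probability vector $(p_j(x))_j$ to each task. It is *positive* if all its entries are. Define

$$
\mathsf{KL}(p|q)=\sum_{x,j}\pi_xp_j(x)\log\frac{p_j(x)}{q_j(x)},\qquad
\mu(p)=\sum_{x,j}\pi_xp_j(x)x_j,\qquad
F(\beta)=\sum_x\pi_x\log\sum_je^{\beta\cdot x_j}.
$$

The MNL choice function $\sigma_\beta$ has probabilities proportional to $e^{\beta\cdot x_j}$. For positive $p$, the *best-in-class* parameter $\beta^*(p)$ minimizes $\mathsf{KL}(p|\sigma_\beta)$. Write $\Pi p=\sigma_{\beta^*(p)}$.

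By standard exponential family theory (Brown 1986), $\Pi p$ is the unique MNL function with $\mu(\Pi p)=\mu(p)$. Moreover, $\beta^*(p)=\nabla F^*(\mu(p))$ is smooth in $\mu(p)$, where $F^*$ is the convex conjugate of $F$. The *excess risk* of $\beta$ is

$$
\mathcal E(\beta;p):=\mathsf{KL}(p|\sigma_\beta)-\mathsf{KL}(p|\Pi p)
=F(\beta)-\beta\cdot\mu(p)+F^*(\mu(p))=\mathsf{KL}(\Pi p|\sigma_\beta).\tag{3.1}
$$

The data are those of WZZ. Let $x\sim\pi$, let $y$ be the human choice, and let $z\in\{0,\dots,k\}$ be the LLM's choice. We observe $m$ i.i.d. primary triples $(x,y,z)$ and, independently, $n$ i.i.d. auxiliary pairs $(x,z)$. The population $p_j(x)=\mathbb P(y=j\mid x)$ is positive and otherwise unrestricted.

### 3.2. The Exponent

The following informal example shows the mechanism. Proposition 6.2 confirms its conclusion.

**Example 3.1 (Five Brands in a Ring).** Compare the pairs 12, 23, 34, 45 and 51 equally often. Consider utilities $(3,2,1,0,\tfrac32)\log(1/\eta)$ with $\eta$ small. The MNL model predicts upsets with probability about $\eta$ along the chain 1–2–3–4, and about $\eta^{3/2}$ along the detour 1–5–4.

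Now lower each upset probability on the chain by $\eta/2$, and raise each one on the detour by $\eta/2$. No brand's overall win rate changes, so the best-in-class model stays the same. Brand 5's win rate is now observed with noise of order $\sqrt{\eta/m}$, while the model reacts strongly to changes of order $\eta^{3/2}$. The two scales meet at $\eta=m^{-1/2}$, which suggests an excess risk of $m^{-3/4}$.

For a general design and $b\in\mathbb R^d$, let

$$
A_b=\{x_l-x_j:\ x\in\mathcal X,\ l\in\arg\max_i b\cdot x_i,\ 0\le j\le k\}.
$$

The *gap* of $a=x_l-x_j\in A_b$, and of the option $j$, is $b\cdot a\ge0$. We call $a$ *short* if its gap is at most one. Put

$$
U_b(t)=\operatorname{span}\{a\in A_b:b\cdot a\le t\},\qquad
K_b=\operatorname{cone}(A_b)+U_b(1),\qquad V_b=K_b\cap(-K_b).
$$

Suppose short comparisons are treated as ties, and all others are kept as weak preferences. Then $V_b$ consists of the ties that follow by linearity. In Example 3.1, with $b=(3,2,1,0,\tfrac32)$, ties along the chain force ties along the detour. The exponent measures how large a gap is needed to account for the forced ties:

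$$
\gamma(b)=\min\{t\ge0:V_b\subseteq U_b(t)\},\qquad
\gamma=\sup_b\gamma(b),\qquad \alpha=\frac{\gamma}{2\gamma-1}.\tag{3.2}
$$

**Proposition 3.2 (Basic Properties).** The supremum $\gamma$ is finite, attained and at least one, so $\alpha\in(1/2,1]$. It is the largest of the values of finitely many linear programs. It does not depend on $\pi$, and it is rational if the features are rational.

### 3.3. The Estimator

We use the AAE with a smoothed frequency table as its first stage. Let $N_{xz}$ count the primary observations with task $x$ and LLM choice $z$. Let $N_{xzj}$ count those among them with $y=j$.

> **AAE with a Tabular First Stage**
>
> **Step 1.** Set $\hat g_j(x,z)=(N_{xzj}+1)/(N_{xz}+k+1)$.
>
> **Step 2.** Let $\hat\beta^{\mathsf{AAE}}$ maximize, over all $\beta\in\mathbb R^d$, the auxiliary-sample average of $\sum_j\hat g_j(x,z)\log\sigma_{\beta,j}(x)$. If some task has auxiliary frequency below $\pi_x/2$, return $0$ instead.

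## 4. Theoretical Properties of the Second Stage

We first bound the error passed on by an arbitrary first stage. We then show that no estimator improves on the resulting rates.

### 4.1. Error Propagation

**Theorem 4.1 (Sharp Propagation Bound).**

(i) If $p$ and $q$ are positive, $\mathsf{KL}(p|q)\le\varepsilon$ and $\|p-q\|_\infty\le\tau$, then

$$
\mathsf{KL}(\Pi p|\Pi q)\le C\Big[\varepsilon+\tau\log\Big(1+\frac{\varepsilon^\alpha}{\tau}\Big)\Big]\le C(\varepsilon+\varepsilon^\alpha).
$$

(ii) For every $\varepsilon\in(0,1]$, there are positive $p,q$ with $\mathsf{KL}(p|q)\le\varepsilon$ and $\mathsf{KL}(\Pi p|\Pi q)\ge c\,\varepsilon^\alpha$. Their best-in-class parameters have norm at most $C\log(e/\varepsilon)$.

To compare with WZZ, take any positive first stage $\hat g$ with KL error at most $\varepsilon_1$, as in their Assumption 4.5. With unlimited auxiliary data, Step 2 returns $\Pi q$ for $q(x)=\mathbb E[\hat g(x,z)\mid x]$. Convexity gives $\mathsf{KL}(p|q)\le\varepsilon_1$. The excess risk is therefore at most $C(\varepsilon_1+\varepsilon_1^\alpha)$, with no bound on the part-worths.

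If $\alpha=1$, propagation is linear and $R$ plays no role. If $\alpha<1$, part (ii) shows that any linear bound valid for part-worths of norm at most $R$ needs a constant exponential in $R$.

### 4.2. Finite Sample Minimax Rates

For a class $\mathcal P$ of laws of $(x,y,z)$, let

$$
\mathcal R(\mathcal P)=\inf_{\hat\beta}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E\,\mathcal E(\hat\beta;p),
$$

where the infimum is over all estimators.

**Theorem 4.2 (Minimax Optimality of the AAE).** Let $m\ge2$, $n\ge m^2$ and $\delta_m=m^{1-2\alpha}$.

(i) Fix any conditional law of $z$ given $x$. If $\mathcal P$ consists of all laws with this conditional law and $y\perp z\mid x$, then

$$
\mathcal R(\mathcal P)\asymp m^{-\alpha}.
$$

(ii) If $\mathcal P$ consists of all laws with $\mathbb P(y\ne z)\le\delta$, where $1/m\le\delta\le1$, then

$$
\mathcal R(\mathcal P)\asymp\sqrt{\delta/m}\ \log\big(1+\sqrt{\delta_m/\delta}\big).
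$$

(iii) If the class in (i) is restricted to MNL populations, then $\mathcal R(\mathcal P)\asymp1/m$ when $\alpha=1$, and $\mathcal R(\mathcal P)\asymp(\log m)/m$ when $\alpha<1$.

The estimator of Section 3.3 attains all three rates. The lower bounds hold even if the law of $(x,z)$ is known. In (i) and (ii), they hold already for populations that are mixtures of three MNL segments.

### 4.3. Additional Discussions

The first stage has KL risk $O(1/m)$ in all three cases. The slower rates are thus the cost of reporting part-worths. A comparison of (i) and (iii) shows that the polynomial part of this cost comes from misspecification, and that taste heterogeneity is enough to cause it.

The rate in (ii) has order $m^{-\alpha}$ throughout the range $\delta\ge\delta_m$. Hence no fixed accuracy guarantee short of perfection improves the exponent. In the lower bound, the LLM reproduces the choices of a large segment exactly and is uninformative about two small ones.

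## 5. Design Analysis I: Fully Randomized Conjoint Studies

A design is *fully randomized* if every $(k+1)$-tuple of product profiles can occur, attributes are coded by main effects, and the respondent must choose one profile. The set $A_b$ then consists of all profile differences with $b\cdot a\ge0$, so $\alpha$ does not depend on $k$.

**Theorem 5.1 (Number of Attributes).** For fully randomized designs:

(i) With at most four attributes, all binary, $\alpha=1$.

(ii) With at least five attributes, each with two or more levels, $\alpha\le3/4$.

(iii) With $d$ binary attributes, $\alpha=\tfrac12+d^{-(1/2+o(1))d}$ as $d\to\infty$.

Both studies in WZZ have at least five attributes. For the vaccine study, from which they remove opt-outs, we can say more.

**Proposition 5.2 (Vaccine Attributes).** The fully randomized design whose attributes have $3,2,2,2,2,3$ and $4$ levels satisfies $1/2<\alpha\le91/181<0.503$.

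## 6. Additional Design Analysis

Suppose there is one attribute, such as brand, and the tasks are the edges of a connected graph on its levels. A *block* of the graph is a maximal 2-connected subgraph or a bridge.

**Theorem 6.1 (Comparison Graphs).** If every block is complete multipartite, then $\alpha=1$. Otherwise $\alpha\le3/4$.

Trees and round robins both keep the parametric rate. Adding comparisons to a tree can lose it.

**Proposition 6.2 (One Linear Relation).** Let $d\ge2$. Consider $d+1$ paired comparisons whose difference vectors span $\mathbb R^d$ and satisfy $\sum_ic_ia_i=0$, with $0<c_1\le\dots\le c_{d+1}$. Then

$$
\gamma=\max\Big\{1,\ \frac{c_3+\dots+c_{d+1}}{c_1+c_2}\Big\}.
$$

A ring of $L\ge4$ brands therefore has $\alpha=(L-2)/(2L-6)$. Taking $d=2$ shows that three tasks suffice to produce any exponent in $(1/2,1]$.

## 7. General Discussion

One number, fixed by the questionnaire, governs both the stability of the AAE's second stage and the best worst-case accuracy of any estimator of the MNL model. It also sets how accurate an LLM must be before the rate improves.

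The results have limits. They concern excess KL risk, whereas the experiments of WZZ measure coefficient error. The least favorable populations vary with $m$ and are nearly unanimous on some tasks, so there is no conflict with asymptotic normality at a fixed population. Our constants depend on the design and may be very large, so the rates do not predict savings in a particular survey. We have not optimized the condition $n\ge m^2$.

## Appendix A. Supporting Arguments for Sections 3 and 4

We use without comment that $\log(1+Mt)\le M\log(1+t)$ for $M\ge1$. We also use that $(s,\tau)\mapsto\tau\log(1+s/\tau)$ is jointly concave, nondecreasing in both arguments, and at most $s$. The lemmas stated in Section A.1 are proved in Section A.2.

### A.1. Proofs of Main Results

**Proof of Theorem 4.1(i).** The design enters through the following lemma.

**Lemma A.1 (Spanning).** Let $p$ be positive, with $p_j(x),p_l(x)\ge u>0$. Then $x_j-x_l$ is a linear combination of within-task differences whose two options both have probability at least $cu^\gamma$ under $\Pi p$. Consequently, $\|\beta^*(p)\|\le C\log(e/\min p)$.

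Write $J(p,q)=\mathsf{KL}(p|q)+\mathsf{KL}(q|p)$. Set $J_0=J(p,q)$ and $\Delta=\beta^*(p)-\beta^*(q)$. By (3.1),

$$
J_1:=J(\Pi p,\Pi q)=(\mu(p)-\mu(q))\cdot\Delta.
$$

**Lemma A.2 (Oscillation).** If $p$ and $q$ both give probability at least $u$ to each of the options $j,l$ of task $x$, then

$$
|(x_j-x_l)\cdot\Delta|\le C\log\big(1+\sqrt{J_1/u^\gamma}\big).
$$

In each task choose $l=l(x)$ with $p_l(x)\ge1/(k+1)$. Since probabilities sum to one,

$$
J_1=\sum_{x,j}\pi_x\big(p_j(x)-q_j(x)\big)(x_j-x_l)\cdot\Delta.\tag{A.1}
$$

Fix $x$ and suppress it. Let $h_j=|p_j-q_j|$, $v_j=\max(p_j,q_j)$ and $\lambda_j=|\log(p_j/q_j)|$. Then $h_j\lambda_j\le CJ_0$ and $h_j\le v_j\lambda_j$, so $h_j^2\le Cv_jJ_0$.

Either $q_l\ge1/(2k+2)$, or $h_l\ge1/(2k+2)$ and hence $\lambda_l\le CJ_0$. In both cases $q_l\ge ce^{-CJ_0}$. Since $\min(p_j,q_j)=v_je^{-\lambda_j}$, Lemma A.2 applies with $u=cv_je^{-\lambda_j-CJ_0}$. It gives

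$$
|(x_j-x_l)\cdot\Delta|\le C\Big[\lambda_j+J_0+\log\Big(1+\sqrt{J_1/v_j^\gamma}\Big)\Big].
$$

Put $B=J_0^{1/2}J_1^{1/(2\gamma)}$. We have $1+t^\gamma\le(1+t)^\gamma$, and $v_j^{-1/2}\le CJ_0^{1/2}/h_j$ when $h_j>0$. The logarithm is therefore at most $C\log(1+B/h_j)$. As $h_j\le\min(\tau,1)$, equation (A.1) yields

$$
J_1\le C_0J_0+C_0\tau\log(1+B/\tau)\le C_0J_0+C_0B
$$

for a design constant $C_0$. If $J_1>2C_0J_0$, then $J_1\le2C_0B$. Solving this inequality gives $J_1\le CJ_0^\alpha$. Then $B\le CJ_0^\alpha$, because $\frac12+\frac{\alpha}{2\gamma}=\alpha$. In either case,

$$
J_1\le C\big[J_0+\tau\log(1+J_0^\alpha/\tau)\big].\tag{A.2}
$$

To pass to KL divergence, let $q_s=(1-s)q+sp$ and $\varphi(s)=F^*(\mu(q_s))$. By (3.1),

$$
\mathsf{KL}(\Pi p|\Pi q)=\varphi(1)-\varphi(0)-\varphi'(0)=\int_0^1\frac{J(\Pi q_s,\Pi q)}{s}\,ds.
$$

Likewise, $\psi(s)=J(q_s,q)/s$ is the derivative of the convex function $s\mapsto\mathsf{KL}(q_s|q)$. It is therefore nondecreasing, and $\int_0^1\psi\le\varepsilon$. Apply (A.2) to $(q_s,q)$, with $s\tau$ in place of $\tau$:

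$$
\mathsf{KL}(\Pi p|\Pi q)\le C\varepsilon+C\tau\int_0^1\log\big(1+s^{\alpha-1}\psi(s)^\alpha/\tau\big)\,ds.
$$

The functions $s^{\alpha-1}$ and $\psi^\alpha$ are oppositely monotone. Chebyshev's integral inequality and Jensen's inequality give $\int_0^1s^{\alpha-1}\psi^\alpha\,ds\le\varepsilon^\alpha/\alpha$. Applying Jensen's inequality to the logarithm finishes the proof. ∎

**Proof of the upper bounds in Theorem 4.2.** Let $P_{xz}=\mathbb P(x,z)$ and $g_j(x,z)=\mathbb P(y=j\mid x,z)$, ignoring cells with $P_{xz}=0$. Define

$$
q^\circ(x)=\sum_z\mathbb P(z\mid x)\hat g(x,z),\qquad \chi^2(p|q)=\sum_{x,j}\pi_x\frac{(p_j(x)-q_j(x))^2}{q_j(x)}\ \ge\ \mathsf{KL}(p|q).
$$

We begin with the standard analysis of add-one smoothing. A binomial$(N,t)$ variable $S$ satisfies $\mathbb E[1/(S+1)]\le1/((N+1)t)$. Hence, within a cell,

$$
\mathbb E\Big[\sum_jg_j^2/\hat g_j-1\ \Big|\ N_{xz}\Big]\le\frac{k}{N_{xz}+1},\qquad
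\mathbb E\frac1{N_{xz}+1}\le\frac1{mP_{xz}}.
$$

Joint convexity of $\chi^2$ gives $\mathbb E\chi^2(p|q^\circ)\le C/m$. Also,

$$
\mathbb E\big[|\hat g_j-g_j|\ \big|\ N_{xz}\big]\le\sqrt{\frac{g_j}{N_{xz}+1}}+\frac{k+1}{N_{xz}+1},
$$

so $P_{xz}\mathbb E|\hat g_j-g_j|\le\sqrt{P_{xz}g_j/m}+C/m$. In case (ii), $P_{xz}g_j\le\delta$ for $j\ne z$. The error at $j=z$ is at most the sum of the others. Thus $\mathbb E\|p-q^\circ\|_\infty\le C\sqrt{\delta/m}$.

Next we account for the auxiliary sample. The exceptional event in Step 2 has probability at most $C/n$, and $\mathcal E(0;p)\le\log(k+1)$. We work off this event from now on. Let $\xi$ be the largest deviation of an auxiliary cell frequency from $P_{xz}$. It is independent of the primary data, and $\mathbb E\xi^2\le C/m^2$.

Let $\hat\pi_x$ be the auxiliary task frequencies. Define $\hat q$ like $q^\circ$, with auxiliary frequencies in place of $\mathbb P(z\mid x)$. The fitted MNL function $\hat w$ satisfies

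$$
\sum_{x,j}\hat\pi_x\big(\hat q_j(x)-\hat w_j(x)\big)x_j=0.
$$

Set

$$
\theta_x=\frac{\hat\pi_x/\pi_x}{\max_{x'}\hat\pi_{x'}/\pi_{x'}}\in[c,1],\qquad q(x)=\theta_x\hat q(x)+(1-\theta_x)\hat w(x).
$$

Then $\mu(q)=\mu(\hat w)$, so $\hat w=\Pi q$. Moreover, $\min q\ge c/m$ and $\|q-q^\circ\|_\infty\le C\xi$. Hence $q^\circ/q\le1+Cm\xi$ entrywise, and

$$
\chi^2(p|q)\le2(1+Cm\xi)\chi^2(p|q^\circ)+Cm\xi^2.
$$

It follows that $\mathbb E\,\mathsf{KL}(p|q)\le C/m$ and $\mathbb E\|p-q\|_\infty\le C\sqrt{\delta/m}$. Theorem 4.1(i) and Jensen's inequality bound the risk by

$$
\frac Cm+C\sqrt{\delta/m}\ \log\Big(1+\frac{m^{-\alpha}}{\sqrt{\delta/m}}\Big).
$$

Here $m^{-\alpha}=\sqrt{\delta_m/m}$, and the second term is at least $c/m$. This proves (ii). Taking $\delta=1$ proves (i), and also (iii) when $\alpha=1$. The remaining case of (iii) follows from the next lemma. ∎

**Lemma A.3 (MNL Populations).** For all positive $p,q$, we have $\|\Pi p-\Pi q\|_\infty\le C\|\mu(p)-\mu(q)\|$. If $p$ is MNL, then also $\mathsf{KL}(p|\Pi q)\le C\,\mathsf{KL}(p|q)\log(e/\min q)$.

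**Proof of the lower bounds in Theorem 4.2, and of Theorem 4.1(ii).** We use Le Cam's two-point method with the following populations.

**Lemma A.4 (Three Segments).** Let $\eta\in(0,1]$, $\kappa\in(0,1/2]$ and $\lambda=\eta/(2k+2)$. There are MNL functions $w^0,w^+,w^-$ such that the mixtures

$$
p^\pm=(1-\lambda)w^0+\lambda\tfrac{1\pm\kappa}2w^++\lambda\tfrac{1\mp\kappa}2w^-
$$

satisfy $\|\beta^*(p^\pm)\|\le C\log(e/\eta)$ and, for every $\beta$,

$$
\mathcal E(\beta;p^+)+\mathcal E(\beta;p^-)\ge c\,\eta\kappa\log(1+\kappa\eta^{1-\gamma}).\tag{A.3}
$$

Take $\eta\in[1/m,\delta_m]$ and $\kappa=1/(2\sqrt{m\eta})$. The two laws of a respondent's segment have KL divergence

$$
\lambda\kappa\log\frac{1+\kappa}{1-\kappa}\le4\lambda\kappa^2\le\frac1{4m}.
$$

In the constructions below, the primary data are generated from the segments by the same rule under both hypotheses, and the law of $(x,z)$ is the same under both. By Pinsker's inequality, the two laws of the full data are within total variation $1/2$. Every estimator therefore has worst-case risk at least a quarter of the right side of (A.3).

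Since $\delta_m=m^{-1/(2\gamma-1)}$, we have $\kappa\eta^{1-\gamma}=\frac12(\delta_m/\eta)^{\gamma-1/2}$. The risk is thus at least

$$
c\sqrt{\eta/m}\ \log\big(1+\sqrt{\delta_m/\eta}\big).
$$

For (i), take $\eta=\delta_m$ and draw $z$ independently from its given conditional law.

For (ii), take $\eta=\min(\delta,\delta_m)$. Set $z=y$ in segment $0$, and $z=0$ in the other two segments. Then $\mathbb P(y\ne z)\le\lambda\le\delta$. If $\delta>\delta_m$, the bound obtained has order $m^{-\alpha}$, which is at least the claimed rate.

For (iii), use instead $\eta=1/m$, a small constant $\kappa$, and the MNL populations $\Pi p^\pm$. By (3.1), they also satisfy (A.3). By Lemma A.3, their entries differ by at most $C\kappa/m$. The samples are therefore within total variation $1/2$ when $\kappa$ is small enough. The risk is at least $(c/m)\log(1+m^{\gamma-1})$, as required.

For Theorem 4.1(ii), take $m=\lceil1/\varepsilon\rceil$ and the pair used for (i). Data processing gives $\mathsf{KL}(p^+|p^-)\le\varepsilon$. Now put $\beta=\beta^*(p^-)$ in (A.3). ∎

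### A.2. Additional Supporting Lemmas and Proofs

**Proof of Proposition 3.2.** The space $V_b$ is a face of the finitely generated cone $K_b$, so it is spanned by $A_b\cap V_b$. For $a\in A_b\cap V_b$, write

$$
-a=\sum_{a'\in A_b}\lambda_{a'}a'+\sum_{a'\text{ short}}\nu_{a'}a',\qquad\lambda_{a'}\ge0.
$$

Then $b\cdot a\le\sum|\nu_{a'}|$. There are finitely many possibilities for $a$, for $A_b$ and for its short subset. The coefficients can thus be chosen from a finite list, and $\gamma<\infty$.

Next choose $b$ so that all nonzero members of $A_b$ have positive gaps, the smallest being one. Then $V_b\ne\{0\}$, while $U_b(t)=\{0\}$ for $t<1$. Hence $\gamma\ge1$.

Now fix $b^\circ$ with $\gamma(b^\circ)\ge1$. Let $A=A_{b^\circ}$, let $S$ be its short subset, and let $U$ be the span of its members with gap below $\gamma(b^\circ)$. Then $V_{b^\circ}\not\subseteq U$. Consider the linear program

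$$
\max_{b,t}\ t\quad\text{subject to}\quad b\cdot a\ge0\text{ on }A,\quad b\cdot a\le1\text{ on }S,\quad b\cdot a\ge t\text{ on }A\setminus U.
$$

The point $(b^\circ,\gamma(b^\circ))$ is feasible. Let $(b,t)$ be any feasible point with $t>0$. Best options under $b^\circ$ remain best under $b$, so $A\subseteq A_b$ and $V_{b^\circ}\subseteq V_b$. A member of $A_b$ with gap below $t$ equals $a-a'$, where $a,a'\in A$, $b\cdot a<t$ and $b\cdot a'=0$. It therefore lies in $U$, and so $\gamma(b)\ge t$.

Only finitely many such programs arise. Hence $\gamma$ is the largest of their values and is attained. The remaining claims follow. ∎

**Proof of Lemma A.1.** For each of the finitely many cones $K_b$, fix a vector $\nu$ in the relative interior of the dual cone. Then $\nu\cdot a\ge0$ on $K_b$, with equality exactly on $V_b$.

Let $M>0$, $b=\beta^*(p)/M$ and $w=\Pi p$. Fix a best option in each task, and let $a_{xj}\in A_b$ be its feature vector minus $x_j$. Then

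$$
\frac{e^{-Mb\cdot a_{xj}}}{k+1}\le w_j(x)\le e^{-Mb\cdot a_{xj}}.\tag{A.4}
$$

Since $\mu(p)=\mu(w)$ and $\nu$ vanishes on short vectors,

$$
\sum_{x,j}\pi_xp_j(x)\,\nu\cdot a_{xj}=\sum_{x,j}\pi_xw_j(x)\,\nu\cdot a_{xj}\le Ce^{-M}.
$$

All terms are nonnegative. So there is a design constant $C_1\ge1$ with $p_j(x)\le C_1e^{-M}$ whenever $a_{xj}\notin V_b$.

Take $M=\log(2C_1/u)$. Then $x_j-x_l=a_{xl}-a_{xj}\in V_b\subseteq U_b(\gamma)$. By (A.4), $U_b(\gamma)$ is spanned by differences of options with $w$-probability at least $e^{-\gamma M}/(k+1)=cu^\gamma$.

For the last claim, take $u=\min p$. These differences then span $\mathbb R^d$, and each has inner product with $\beta^*(p)$ at most $\log(1/(cu^\gamma))$ in absolute value. There are finitely many possible spanning sets, so the norm bound follows. ∎

**Proof of Lemma A.2.** Let $q_s=(1-s)q+sp$, $\varphi(s)=F^*(\mu(q_s))$ and $f(s)=(x_j-x_l)\cdot\beta^*(q_s)$. Convexity of $\varphi$ gives, for $s,s'\in[0,1]$,

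$$
J(\Pi q_s,\Pi q_{s'})=(s-s')\big(\varphi'(s)-\varphi'(s')\big)\le J_1.
$$

Let $\mathcal B$ be any set of within-task pairs of options whose differences have $x_j-x_l$ in their span. Let $T_{\mathcal B}$ be the set of $s$ for which all options in $\mathcal B$ have $\Pi q_s$-probability at least $cu^\gamma$. By Lemma A.1, these finitely many sets cover $[0,1]$.

Take $s,s'\in T_{\mathcal B}$ and an option in $\mathcal B$. Let $\lambda$ be the absolute log-ratio of its probabilities under $\Pi q_s$ and $\Pi q_{s'}$. Its contribution to $J(\Pi q_s,\Pi q_{s'})$ is at least

$$
cu^\gamma\lambda(e^\lambda-1)\ge cu^\gamma(e^{\lambda/2}-1)^2.
$$

Thus $\lambda\le CL$, where $L=\log(1+\sqrt{J_1/u^\gamma})$. The function $f$ is a fixed linear combination of the log-probabilities of the options in $\mathcal B$, so $f(T_{\mathcal B})$ has diameter at most $CL$. Since $f$ is continuous, $f([0,1])$ is an interval covered by a bounded number of such sets. Its length is at most $CL$. ∎

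**Proof of Lemma A.3.** Let $M$ be the matrix with columns $(x_j,e_x)$, where $e_x$ is the indicator vector of task $x$. It has full row rank. Let $P=(\pi_x\sigma_{\beta,j}(x))_{x,j}$ and $W=\operatorname{diag}(P)$. The vector $\log P$ lies in the row space of $M$, and $MP=(\mu,\pi)$. Differentiating gives

$$
dP=WM^\top(MWM^\top)^{-1}(d\mu,0).
$$

Stewart (1989) proved that, for fixed $M$ of full row rank, $WM^\top(MWM^\top)^{-1}$ is bounded uniformly over positive diagonal $W$. Integrating along the segment from $\mu(q)$ to $\mu(p)$ proves the first claim.

Now let $p$ be MNL and $\varepsilon=\mathsf{KL}(p|q)$. Write $H^2(p,q)=\sum_{x,j}\pi_x(\sqrt{p_j(x)}-\sqrt{q_j(x)})^2$. This is at most the KL divergence in either direction, and at most $C\|p-q\|_\infty$. Define

$$
r_x=\sum_j(q_j(x)-2p_j(x))_+,\qquad q'_j(x)=\min\{q_j(x),2p_j(x)\}+r_xp_j(x).
$$

Then $q'$ is a positive choice function and $r_x\le CH^2(p,q)\le C\varepsilon$. Consequently $\|q'-q\|_\infty\le C\varepsilon$ and $H^2(p,q')\le C\varepsilon$. Using (3.1) and $q'\le3p$,

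$$
\mathsf{KL}(\Pi q'|p)\le\mathsf{KL}(q'|p)\le\chi^2(q'|p)\le CH^2(p,q')\le C\varepsilon.
$$

The first claim gives $\|\Pi q'-\Pi q\|_\infty\le C\varepsilon$, so $H^2(p,\Pi q)\le C\varepsilon$.

Finally, the inequality $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$ gives

$$
\mathsf{KL}(p|\Pi q)\le CH^2(p,\Pi q)\log(e/\min\Pi q).
$$

By the norm bound in Lemma A.1, the logarithm is at most $C\log(e/\min q)$. ∎

**Proof of Lemma A.4.** Choose $b$ with $\gamma(b)=\gamma$. Let $U$ be the span of the members of $A_b$ with gap below $\gamma$. Since $V_b\not\subseteq U$, there are $h\in V_b$ and $v\perp U$ with $v\cdot h>0$. Scale $v$ so that $|v\cdot(x_i-x_j)|\le1$ in all tasks.

Let $u$ be the choice function that is uniform on the options with gap at most one. Starting from $u$, we can move mass from a best option to any option, and from any option with gap at most one to a best option. The cone of feasible directions for $\mu$ at $u$ therefore contains $-K_b$, which contains $\pm h$. After shrinking $h$, there are choice functions $u^\pm$ with $\mu(u^\pm)=\mu(u)\pm h$. None of these objects depends on $\eta$ or $\kappa$.

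Let $\beta^\circ=b\log(1/\eta)$ and $w=\sigma_{\beta^\circ}$. By (A.4), $w\ge2\lambda u$. Hence

$$
r=\frac{w-\lambda(w+u)/2}{1-\lambda}
$$

is a choice function with $r\ge w/2$. Set $w^0=\Pi r$ and $w^\pm=\Pi((w+u^\pm)/2)$. Then

$$
\mu(p^\pm)=\mu(w)\pm\tau h,\qquad\tau=\lambda\kappa/2.
$$

We have $\min r\ge c\eta^C$. Lemma A.1 applied to $r$ gives $\min p^\pm\ge c\eta^C$, with new constants. Applying it to $p^\pm$ gives the norm bound.

The function $F(\beta)-\beta\cdot\mu(w)$ is minimized at $\beta^\circ$. Also, for $s\ge0$,

$$
F^*(\mu(p^\pm))\ge(\beta^\circ\pm sv)\cdot\mu(p^\pm)-F(\beta^\circ\pm sv).
$$

Substituting both facts into (3.1) gives

$$
\mathcal E(\beta;p^+)+\mathcal E(\beta;p^-)\ge2s\tau\,v\cdot h-\big[F(\beta^\circ+sv)+F(\beta^\circ-sv)-2F(\beta^\circ)\big].
$$

The bracket equals

$$
\sum_x\pi_x\log\sum_{i,j}w_i(x)w_j(x)\cosh\big(s\,v\cdot(x_i-x_j)\big).
$$

If both options have gap below $\gamma$, then $v\cdot(x_i-x_j)=0$. Otherwise $w_i(x)w_j(x)\le\eta^\gamma$. The bracket is thus at most $C_2\eta^\gamma(\cosh s-1)\le C_2\eta^\gamma s\sinh s$.

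Choose $s$ with $\sinh s=\tau\,v\cdot h/(C_2\eta^\gamma)$. The lower bound is then at least $s\tau\,v\cdot h$. Since $s\ge\log(1+\sinh s)$, inequality (A.3) follows. ∎

## Appendix B. Supporting Arguments for Sections 5 and 6

Each design in these sections has a symmetric set $\mathcal A$ of differences, with $A_b=\{a\in\mathcal A:b\cdot a\ge0\}$. We often identify $a$ with the linear form $b\mapsto b\cdot a$.

**Lemma B.1 (Lower Bounds on $\gamma$).**

(i) Restricting $\mathcal A$ to a subspace spanned by some of its members does not increase $\gamma$.

(ii) Suppose $U_b(1)$ is a hyperplane. If the members of $A_b$ outside it have gaps at least $t$ and occur on both sides of it, then $\gamma\ge t$.

(iii) In a fully randomized design, suppose $U_b(1)$ is the whole space. Suppose also that in each attribute the best two levels, and the worst two levels, differ in utility by at least $2t>2$. Adding one binary attribute then gives a design with $\gamma\ge t$.

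**Proof.** (i) Take an optimal $b$ for the restriction. Add a large multiple of a vector that is orthogonal to the subspace and to no member of $\mathcal A$ outside it. This can only enlarge $K_b$. It leaves $U_b(t)$ unchanged for $t$ up to the restricted value of $\gamma$.

(ii) Here $K_b$ is the whole space, while $U_b(s)$ lies in the hyperplane for $s<t$.

(iii) Let $\Sigma$ be the utility difference between the best and worst profiles. Every other utility difference is at most $\Sigma-2t$. Give the new attribute the part-worth $\Sigma-t$. All comparisons involving it then have gap at least $t$. Its preferred level wins between otherwise equal profiles, and loses when attached to the worst profile against the best. So (ii) applies. ∎

We also use the following observation. Suppose $K_b=\operatorname{cone}(G)+U_b(1)$ for a finite set $G$. Passing to the quotient by $U_b(1)$ shows:

> (∗) If $V_b\ne U_b(1)$, then some nontrivial nonnegative combination of members of $G\setminus U_b(1)$ lies in $U_b(1)$.

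**Proof of Theorem 5.1(i).** By Lemma B.1(i), it suffices to treat $\mathcal A=\{0,\pm1\}^4$. By symmetry, assume $0\le b_1\le\dots\le b_4$. Put $u_1=b_1$ and $u_i=b_i-b_{i-1}$.

The coefficients of $u_4,u_3,u_2,u_1$ in a member of $\mathcal A$ form a walk from zero with steps in $\{0,\pm1\}$. Up to sign, the only members with coefficients of both signs are therefore

$$
f_1=u_3-u_1,\qquad f_2=u_3+u_4-u_1,\qquad f_3=u_4-u_1,
$$
$$
f_4=u_4-u_2,\qquad f_5=u_4-u_1-u_2,\qquad f_6=u_4-2u_1-u_2.
$$

We construct $G\subseteq A_b$ with two properties. First, every member of $\mathcal A$ is, up to sign, a nonnegative integer combination of $G$. Second, $G$ is either linearly independent or has a single relation, of the form $g_1+g_2=g_3+g_4$.

Start with the forms that do not involve $u_3$. The following cases are exhaustive.

| Case | Signs at $b$ | Generators |
|---|---|---|
| 1 | $f_6\ge0$ | $u_1,\ u_2,\ f_6$ |
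| 2 | $f_5\ge0\ge f_6$ | $u_2,\ f_5,\ -f_6$ |
| 3 | $f_3,f_4\ge0\ge f_5$ | $f_3,\ f_4,\ -f_5$ |
| 4 | $f_3\ge0\ge f_4$ | $u_1,\ f_3,\ -f_4$ |
| 5 | $f_4\ge0\ge f_3$ | $u_2,\ f_4,\ -f_3$ |
| 6 | $f_3,f_4\le0$ | $u_4,\ -f_3,\ -f_4$ |

Each row generates $u_1,u_2,u_4,f_3,\dots,f_6$ in the required sense, by the identities

$$
u_4=f_3+u_1=f_4+u_2,\qquad f_3=f_5+u_2,\qquad f_4=f_5+u_1,\qquad f_5=f_6+u_1.
$$

It remains to generate $u_3$, $f_1$ and $f_2$.

- If $f_1\ge0$, add $f_1$. Then $u_3=f_1+u_1$ and $f_2=f_1+u_4$.
- If $f_1<0$ in cases 1–4, add $u_3$ and $-f_1$. Then $f_2=u_3+f_3$ and $u_1=u_3+(-f_1)$. In cases 1 and 4, delete $u_1$. In cases 2 and 3, $u_1$ also equals $f_5+(-f_6)$ or $f_4+(-f_5)$, which gives the relation.
- If $f_1<0$ and $f_2\le0$ in cases 5–6, replace $-f_3$ by $u_3$ and $-f_2$, whose sum it is. Then $-f_1=-f_2+u_4$.
- If $f_1<0<f_2$ in cases 5–6, add $f_2$ and $-f_1$. Then $u_3=f_2+(-f_3)$ and $u_4=f_2+(-f_1)$. In case 6, delete $u_4$. In case 5, $u_4=u_2+f_4$ gives the relation.

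Each resulting set spans $\mathbb R^4$ and has four or five members, so there are no further relations.

Let $T$ be the set of short generators. Since the coefficients are nonnegative integers, a short vector uses only generators in $T$. Thus $U_b(1)=\operatorname{span}T$ and $K_b=\operatorname{cone}(G)+U_b(1)$.

Suppose $V_b\ne U_b(1)$. By (∗), the relation involves a generator outside $\operatorname{span}T$, and one side of the relation lies in $T$. The gaps on the other side then sum to at most two, so one of its generators is also in $T$. All four generators therefore lie in $\operatorname{span}T$, a contradiction. Hence $\gamma=1$. ∎

**Proof of Theorem 5.1(ii).** Take four binary attributes with $b=(3,4,5,6)$. The forms $b_2-b_1$, $b_3-b_2$, $b_4-b_3$ and $b_1+b_2-b_4$ are independent and have value one. Lemma B.1(iii) gives $\gamma\ge3/2$ for five binary attributes. Lemma B.1(i) extends this to more attributes and more levels. ∎

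**Proof of Theorem 5.1(iii).** Since $\alpha-\frac12=1/(4\gamma-2)$, we must show that $\gamma=d^{(1/2+o(1))d}$.

For $a\in A_b\cap V_b$, Carathéodory's theorem expresses $-a$ as a nonnegative combination of at most $d$ independent vectors, each in $A_b$ or the negative of a short vector. By Cramer's rule and Hadamard's inequality, the coefficients are at most $d^{d/2}$. Hence $b\cdot a\le d^{1+d/2}$, and $\gamma\le d^{1+d/2}$.

For the converse we use a theorem of Alon and Vũ (1997). There are invertible $r\times r$ zero-one matrices $B$ such that the largest absolute entry of $B^{-1}$ is $H=r^{(1/2+o(1))r}$. After permuting the columns of $B$, a signed column $h$ of its inverse satisfies $h_1=\|h\|_\infty=H$ and $\|Bh\|_\infty=1$.

Let $L=\lceil\log_2r\rceil$. Take binary attributes with part-worths

$$
s_j=2H+h_j\ \ (1\le j\le r),\qquad t'=2H,\qquad t_i=2^{i+1}H\ \ (0\le i\le L),\qquad f=H.
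$$

Write the sum of row $i$ of $B$ as $\sum_{l\in I_i}2^l$. The following forms have coefficients in $\{0,\pm1\}$ and absolute value at most one:

$$
t_i-t'-\sum_{l<i}t_l,\qquad \sum_jB_{ij}s_j-\sum_{l\in I_i}t_l,\qquad s_1-t_0-f,\qquad s_1+f-t_1.
$$

Setting them to zero gives successively $t_i=2^it'$, $s_j=t'$, $f=0$ and $t'=0$. They therefore span the whole space. All part-worths are at least $H$, so Lemma B.1(iii) gives $\gamma\ge H/2$ with $r+L+4$ attributes. Lemma B.1(i) covers the intermediate values of $d$. ∎

**Proof of Proposition 5.2.** Set one binary attribute aside. Describe the others by the utility spacings between consecutive levels:

- binary attributes: $b_1=182$, $b_2=184$, $b_3=196$;
- three-level attributes: $(s_1,s_2)=(186,206)$ and $(t_1,t_2)=(190,224)$;
- four-level attribute: $(u_1,u_2,u_3)=(261,1,261)$.

Each of the following ten profile differences has value one:

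$$
u_2,\qquad b_2-b_1-u_2,\qquad s_1-b_2-u_2,\qquad t_1-s_1-b_2+b_1-u_2,
$$
$$
b_3-t_1-s_1+b_1-u_2,\qquad s_2-b_3-t_1+b_1-u_2,\qquad t_2-(s_1+s_2)-b_3+b_1+b_2-u_2,
$$
$$
u_i-t_2-s_2-b_3+b_1+b_2\ \ (i=1,3),\qquad b_1+b_2+b_3+s_1-t_2-(u_1+u_2+u_3).
$$

If the first nine vanish, then $u_2=0$ and all other spacings are equal. If the last also vanishes, they are zero. The ten forms thus span the whole space. Lemma B.1(iii) with $2t=182$ gives $\gamma\ge91$. ∎

**Proof of Theorem 6.1.** A graph is complete multipartite exactly when every vertex is adjacent to at least one end of every edge.

Suppose all blocks have this property. The spans of their difference vectors form a direct sum, so it suffices to show $V_b=U_b(1)$ within one block. Consider the connected components formed by short edges. A vertex whose utility lies between those of the ends of a short edge is joined to one of them by a short edge. Different components therefore occupy disjoint utility intervals.

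Let $\nu$ assign to each vertex the least utility in its component. Then $\nu$ vanishes on short vectors and is positive on all other members of $A_b$. By (∗), $V_b=U_b(1)$.

Otherwise, some 2-connected block has an edge $ij$ and a vertex $o$ adjacent to neither end. By Lemma B.1(i), we may restrict to this block. It contains a cycle through $o$ and $ij$. Delete $o$ from the cycle, and extend the resulting path to a spanning tree of the block minus $o$. Removing $ij$ splits this tree into two parts, each containing a neighbor of $o$.

Set $b_o=0$, $b_i=1/2$ and $b_j=-1/2$. Give utility $3/2$ to the other vertices in the part containing $i$, and $-3/2$ to the other vertices in the part containing $j$. All tree edges are short. The edges at $o$ have gap $3/2$, and $o$ both wins and loses. Lemma B.1(ii) gives $\gamma\ge3/2$. ∎

**Proof of Proposition 6.2.** Let $t=(c_3+\dots+c_{d+1})/(c_1+c_2)$. Any $d$ of the vectors are independent. If $t>1$, choose $b$ with $b\cdot a_1=b\cdot a_2=t$ and $b\cdot a_i=-1$ for $i\ge3$. Lemma B.1(ii) gives $\gamma\ge t$.

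Conversely, suppose $\gamma(b)>1$. By (∗) and the uniqueness of the relation, all values $b\cdot a_i$ of absolute value above one have the same sign. At least two of them, with indices $i$ and $j$, have absolute value at least $\gamma(b)$. Otherwise $d$ vectors with smaller gaps would span $\mathbb R^d$. The relation then gives

$$
(c_i+c_j)\,\gamma(b)\le\sum_{l\ne i,j}c_l,
$$

and hence $\gamma(b)\le t$. ∎
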